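# A Polynomial–Exponential Dichotomy for Iterated Weighted Behavior Cloning with Exact Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterated weighted behavior cloning starts from the behavior policy and repeatedly reweights the current policy by a function $w$ of its advantage. It stays in the behavior support and improves monotonically, but this says nothing about its speed. We determine which weights reach the optimal support-constrained policy in polynomial time. The setting is a finite discounted MDP with rewards in $[0,1]$, exact critics, and a fixed positive, continuous, nondecreasing $w$ under mild slope and growth conditions. If $w(x)\ge w(0)e^{cx}$ for some $c\ge0$ and all $x$, the number of iterations is polynomial in the horizon $H$ and independent of the number of states. Otherwise, reaching a small constant relative accuracy takes $e^{\Theta(H)}$ iterations in the worst case, even with two actions and a uniform behavior policy. Thus the common practice of clipping exponential weights from above makes the iteration exponentially slow in the worst case. A bounded weight in our class is polynomial exactly when it treats negative advantages like zero.

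## 1 Introduction

Many offline reinforcement learning (RL) methods improve a policy by imitating dataset actions with weights that grow with the advantage (Wang et al., 2018; Peng et al., 2019; Nair et al., 2020; Wang et al., 2020). Supported Trust Region optimization (STR; Mao et al., 2023) iterates this idea. Importance sampling lets each round reweight the *current* policy, so the iterates can move far from the behavior density without leaving its support. Mao et al. show that, with an exact critic, each step is a strict improvement unless the best supported policy has been found.

Strict improvement does not bound the number of steps. For an exactly exponential weight, a polynomial bound follows from the theory of natural policy gradient (Agarwal et al., 2021). Implementations, including STR's, clip the exponential to control variance. For general weights, convergence is known with instance-dependent rates (Li et al., 2025). It is therefore natural to regard the shape of the weight as a detail.

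In this paper, we show that the shape decides between polynomial and exponential time. Consider finite MDPs with rewards in $[0,1]$ and exact critics, and fix a regular weight (Definition 3.1) while the horizon $H=1/(1-\gamma)$ grows. The iteration is polynomial in $H$ if and only if the graph of $\log w$ has a supporting line from below at zero. Every other regular weight needs $e^{\Theta(H)}$ iterations in the worst case. Exponential weights lie on the boundary: any downward dent away from zero makes them exponentially slow.

The lower bound is the main technical contribution. When the supporting line is missing, an action can have positive average advantage while its probability keeps falling. We turn this into a small MDP gadget that delays a large improvement. We then connect $O(H)$ gadgets so that each lengthens the delay by a constant factor without shrinking the improvement. The resulting MDP has two actions, a uniform behavior policy and polynomial coverage.

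The effect appears at ordinary parameter values. With the discount, temperature and clipping level that STR uses on AntMaze, we give a chain of 40 decision states on which more than a third of the optimal return is still missing after $10^{13}$ exact iterations. Without clipping, about $10^4$ iterations come within one percent. The dichotomy also gives a repair: clipping to $[1,100]$ instead of $(0,100]$ restores a polynomial guarantee.

## 2 Preliminaries

**RL.** We consider a finite MDP with rewards in $[0,1]$, discount $\gamma\in(0,1)$ and horizon $H=1/(1-\gamma)$. A policy $\pi$ has value functions $V^\pi,Q^\pi\in[0,H]$ and advantage $A^\pi=Q^\pi-V^\pi$. We write $\|\cdot\|$ for the maximum norm. Let $d^{\pi}_{s_0}$ be the normalized discounted state occupancy from $s_0$. The performance difference lemma (Kakade & Langford, 2002) states that
$$V^{\pi'}(s_0)-V^\pi(s_0)=H\,\mathbb E_{s\sim d^{\pi'}_{s_0},\,a\sim\pi'(\cdot|s)}\big[A^\pi(s,a)\big].\tag{1}$$

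**Offline RL.** The data come from a behavior policy $\beta$. A policy is *support-constrained* if it uses only actions with $\beta(a|s)>0$. Let $s\mapsto a^*(s)$ be a deterministic optimal policy in this class, and let $V^*$ be its value. We measure how well $\beta$ covers it by
$$B(\beta)=\max_s\log\frac1{\beta(a^*(s)|s)}.$$
As in the tabular analysis of Mao et al. (2023), $\beta$ is known, policies are tabular and policy evaluation is exact.

## 3 A Unified Framework for Iterated Weighted Behavior Cloning

Fix a weight $w:\mathbb R\to(0,\infty)$ and set $\pi_0=\beta$. Write $V_t,Q_t,A_t$ for the value functions and advantage of $\pi_t$. At each state, round $t$ maximizes the importance-weighted cloning objective
$$\mathbb E_{a\sim\beta(\cdot|s)}\Big[\frac{\pi_t(a|s)}{\beta(a|s)}\,w(A_t(s,a))\log\pi(a|s)\Big].$$
The maximizer is
$$\pi_{t+1}(a|s)=\frac{\pi_t(a|s)\,w(A_t(s,a))}{Z_t(s)},\qquad Z_t(s)=\mathbb E_{a\sim\pi_t(\cdot|s)}\big[w(A_t(s,a))\big].\tag{2}$$
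The fixed-temperature form of STR has $w(x)=e^{x/\lambda}$. Its implementation has $w(x)=\min\{e^{x/\lambda},100\}$.

Rescaling $w$ does not change (2), so we normalize $w(0)=1$ and put $\ell=\log w$.

**Definition 3.1 (Regular weight).** A weight is *regular* if it is continuous and nondecreasing, its right derivative at $0$ exists and lies in $(0,\infty)$, and $|\ell(x)|$ is bounded by a polynomial in $|x|$.

All regular weights share the following standard property.

**Lemma 3.2 (Monotone improvement).** For a regular weight, every $\pi_t$ has the same support as $\beta$. Moreover, $\Delta_t(s):=\mathbb E_{a\sim\pi_{t+1}(\cdot|s)}[A_t(s,a)]$ satisfies
$$0\le\Delta_t(s)\le V_{t+1}(s)-V_t(s).$$

The next property separates them.

**Definition 3.3 (Dominating weight).** A weight is *dominating* if there is $c\ge0$ such that $w(x)\ge e^{cx}$ for all $x\in\mathbb R$.

**Table 1.** Worst-case iterations of (2) at a small constant relative accuracy. The parameters $\lambda>0$ and $U>1$ are fixed.

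| Weight $w(x)$ | Dominating | Iterations |
|---|---|---|
| $e^{x/\lambda}$ | yes | $\mathrm{poly}(H)$, previously known |
| $1+e^{x/\lambda}$ | yes | $\mathrm{poly}(H)$ |
| $e^{x/\lambda}$ clipped to $[1,U]$ | yes | $\mathrm{poly}(H)$ |
| $\min\{e^{x/\lambda},U\}$, as implemented in STR | no | $e^{\Theta(H)}$ |
| $e^{x/\lambda}$ clipped to $[1/U,U]$ | no | $e^{\Theta(H)}$ |
| sigmoid or softplus of $x/\lambda$ | no | $e^{\Theta(H)}$ |

## 4 The Iteration Complexity of Weighted Behavior Cloning

Let $N_w(H,\varepsilon,B)$ be the least $T$ such that $\|V^*-V_T\|\le\varepsilon H$ for every finite MDP with horizon $H$ and every $\beta$ with $B(\beta)\le B$.

**Theorem 4.1 (Dichotomy).** Let $w$ be regular.

1. If $w$ is dominating, then $N_w(H,\varepsilon,B)=\widetilde O\big((1+B)H^q/\varepsilon\big)$ for a constant $q$ depending only on $w$.
2. Otherwise there is $\varepsilon_0>0$ such that, for all fixed $\varepsilon\in(0,\varepsilon_0)$ and $B\ge\log2$, we have $N_w(H,\varepsilon,B)=e^{\Theta(H)}$ as $H\to\infty$.

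The theorem follows from the three results below. All proofs are in Appendix B.

### 4.1 Theory with a dominating weight

**Theorem 4.2 (Polynomial upper bound).** Let $w$ be regular. Suppose $c,\Lambda>0$ satisfy $\ell(x)\ge cx$ on $[-H,H]$ and $\ell(x)\le\Lambda x$ on $[0,H]$. Then for all $T\ge1$,
$$\|V^*-V_T\|\le\frac1T\left(\frac{2H\,(B(\beta)+2\Lambda H)}{c}+\frac{9\Lambda H^2\log_2^2(2T)}{c^2}\right).$$

For exponential weights, $\log Z_t$ is bounded by a multiple of the improvement $\Delta_t$, and the sum of these terms telescopes. If $w$ has a kink at zero, $\log Z_t$ can be of order $\sqrt{\Delta_t}$. The proof handles this by feeding the rate back into the bound on dyadic time intervals.

The dependence on $T$ is optimal up to logarithms. In a one-step problem whose two actions differ in value by $D$, the log-odds move by at most $\Lambda D$ per round. From a uniform start, the error is still at least $D/4$ after $\lfloor1/(\Lambda D)\rfloor$ rounds.

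### 4.2 Theory with a non-dominating weight

**Theorem 4.3 (Exponential lower bound).** Let $w$ be regular and not dominating. There are $\alpha,c,H_0>0$, depending only on $w$, with the following property. For every $H\ge H_0$ there is an MDP with horizon $H$, $O(H)$ states and two actions, and a state $s_0$, such that (2) started from the uniform policy satisfies
$$V^*(s_0)-V_t(s_0)\ge\alpha H\qquad\text{for all }t\le e^{cH}.$$

Poor coverage is not the cause. Let the initial distribution put mass $1/2$ on $s_0$ and spread the rest uniformly. Then every state-action pair has behavior occupancy $\Omega(H^{-2})$, and the return remains $\alpha H/2$ below optimal.

The construction rests on three ideas.

**A favorable lottery that is rejected.** If $w$ is not dominating, there is a two-valued random variable $X$ with $\mathbb E X>0$ and $\mathbb E\,\ell(X)<0$. A rare action whose advantage alternates between these values in the right proportions becomes rarer, although it is better on average.

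**A pump.** Arrange a constant number of states in a loop. Each can either continue or quit. Continuing forever earns $\Omega(H)$. The values of quitting rise during training as staircases that are out of phase, so each state sees the rejected lottery. The loop stays unused for as long as the staircases keep rising.

**Clocks.** Each stair is the value of a state that jumps at a prescribed round. When the stairs run out, the loop is adopted and its own value jumps by $\Omega(H)$. This jump drives a new, later clock, which extends the staircases of the next pump. Each pump creates its jump afresh, so the jumps do not shrink.

The exponent has the right order.

**Theorem 4.4 (Exponential upper bound).** For every regular $w$ and $\varepsilon\in(0,1)$, there is a constant $C$ such that $N_w(H,\varepsilon,B)\le(1+B)e^{CH}$ for all $H$ and $B$.

### 4.3 Consequences for practical weights

**Corollary 4.5.** Let $w$ be regular.

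1. If $w$ is log-convex, it is in the polynomial case of Theorem 4.1.
2. If $w$ is log-concave, it is in the polynomial case if and only if it is exactly exponential.
3. If $w$ is bounded, it is in the polynomial case if and only if $w(x)=w(0)$ for all $x<0$.

In particular, clipping $e^{x/\lambda}$ to $[1,U]$ gives the trust region $\pi_t/U\le\pi_{t+1}\le U\pi_t$. For fixed $\lambda$ and $U$, it also gives
$$\|V^*-V_T\|=O\Big(\frac{H^2B(\beta)+H^4\log^2(2T)}{T}\Big).$$

Theorem 4.3 keeps the weight fixed as $H$ grows. Raising the temperature can help, but only when it is nearly as large as the whole range of values.

**Corollary 4.6 (Temperature).** Let $w,\alpha,c,H_0$ be as in Theorem 4.3, and let $1\le\lambda\le H/H_0$. For the weight $w(\cdot/\lambda)$, there is a two-action MDP with horizon $H$ and uniform $\beta$ in which $\|V^*-V_t\|\ge\alpha H$ for all $t\le e^{cH/\lambda}$.

Among temperatures $\lambda\ge1$, a polynomial bound therefore requires $\lambda=\Omega(H/\log H)$. For $\min\{e^{x/\lambda},U\}$ this is tight up to the logarithm, because the clip is never active when $\lambda\ge H/\log U$.

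## 5 An Explicit Example

The constants in Theorem 4.3 are not optimized. For clipped exponential weights, a plain chain already shows the effect. We use the values reported by Mao et al. (2023) for AntMaze.

**Proposition 5.1.** Let $\gamma=0.99$ and $w(x)=\min\{e^{x/0.1},100\}$. There is a deterministic two-action MDP with 40 non-absorbing states, and a state $s_0$ with $V^*(s_0)=100$, such that (2) started from the uniform policy has $V_t(s_0)<64$ for all $t\le10^{13}$.

For the unclipped weight and two actions, the bound of Agarwal et al. (2021) reads $\|V^*-V_T\|\le(\lambda H\log2+H^2)/T$. It gives $V_T(s_0)\ge99$ at $T=10{,}007$. This is a worst-case comparison, and it makes no claim about benchmark performance.

## 6 Conclusion

With exact tabular critics and a fixed regular weight, iterated weighted behavior cloning is polynomial in the horizon exactly when the weight dominates an exponential through its value at zero. All other regular weights have worst-case complexity $e^{\Theta(H)}$, although they also improve monotonically. The classification does not cover discontinuous or vanishing weights, state-dependent temperatures, or estimated critics.

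## A Related Works

**Weighted updates.** With exponential weights, (2) is tabular natural policy gradient. Its $O(1/T)$ rate is due to Agarwal et al. (2021), building on Even-Dar et al. (2009), and Xiao (2022) treats general policy mirror descent. The proof of Theorem 4.2 uses their telescoping of log-probabilities, together with a different bound on the normalizer.

The closest work is that of Li et al. (2025), who study (2) for general weights under the name $\phi$-update. They prove convergence, with linear rates whose constants depend on the instance. Theorem 4.3 shows that, for a fixed non-dominating regular weight, such guarantees cannot be made polynomial in the horizon and the size of the MDP.

Reward-weighted regression and success conditioning weight by $Q$ itself (Štrupl et al., 2022; Russo, 2026; Brun & Sun, 2026), so they lie outside our class. Learning only from positive advantages is an established heuristic (van Hasselt & Wiering, 2007; Oh et al., 2018). Corollary 4.5 gives a worst-case reason for a related design.

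**Lower bounds.** Li et al. (2023) show that softmax policy gradient can take exponential time. Its steps are damped by state occupancies and action probabilities, and neither factor appears in the log-weights of (2). The idea of keeping a profitable cycle open by improving its exits in turn comes from lower bounds for policy iteration (Friedmann, 2009; Fearnley, 2010). Those bounds concern the number of states, while policy iteration is polynomial in $H$ at fixed relative accuracy.

**Nonlinear comparisons.** Summing a nonlinear function of differences can produce intransitive preferences (Tversky, 1969). In evolutionary games, a non-convex link between payoff and growth rate can let dominated strategies survive (Hofbauer & Weibull, 1996). Our pump uses a related effect. The additional difficulty here is that all values increase monotonically, and the algorithm must generate the oscillation itself.

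## B Proofs

### B.1 Upper bounds

Write $e_t=V^*-V_t$ and $B=B(\beta)$.

**Proof of Lemma 3.2.** Positivity of $w$ preserves the support. Since $\mathbb E_{\pi_t}A_t=0$ and $(w(x)-1)x\ge0$,
$$Z_t\Delta_t=\mathbb E_{\pi_t}\big[(w(A_t)-1)A_t\big]\ge0.\tag{3}$$
Now apply (1) and use $d^{\pi_{t+1}}_s(s)\ge1/H$. ∎

Thus $e_t\ge0$ is nonincreasing in $t$, and $\sum_{t\ge t_0}\Delta_t(s)\le e_{t_0}(s)\le H$.

**Lemma B.1.** If $\ell(x)\le\Lambda x$ on $[0,H]$, then for all $s$ and $T$,
$$\sum_{t<T}\ell\big(A_t(s,a^*(s))\big)\le B+2\Lambda H+3\sqrt\Lambda\sum_{t<T}\sqrt{\Delta_t(s)}.$$

*Proof.* For all $\delta>0$ and $x\in\mathbb R$ we have $w(x)\le w(\delta)+(w(x)-1)x/\delta$, as one checks separately for $x\le\delta$ and $x>\delta$. By (3), $Z_t\le w(\delta)+Z_t\Delta_t/\delta$. If $2\Delta_t\le\delta\le H$, this gives
$$\log Z_t\le\ell(\delta)-\log(1-\Delta_t/\delta)\le\Lambda\delta+2\Delta_t/\delta.$$
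The final bound also holds for $\delta>H$, because $\log Z_t\le\ell(H)\le\Lambda H$.

Take $\delta=2\Delta_t+\sqrt{\Delta_t/\Lambda}$, or let $\delta\downarrow0$ if $\Delta_t=0$. We obtain
$$\log Z_t\le2\Lambda\Delta_t+3\sqrt{\Lambda\Delta_t}.$$
By (2), $\sum_{t<T}[\ell(A_t(s,a^*(s)))-\log Z_t(s)]$ equals $\log\pi_T(a^*(s)|s)-\log\beta(a^*(s)|s)\le B$. Summing the bound on $\log Z_t$ completes the proof. ∎

**Proof of Theorem 4.2.** Let $\Gamma=\max_{t<T}(t+1)\|e_t\|$. The rounds $t<T$ are covered by at most $J=\log_2(2T)$ blocks of the form $2^j\le t+1<2^{j+1}$. Block $j$ has at most $2^j$ rounds, and on it $\sum_t\Delta_t(s)\le e_{2^j-1}(s)\le\Gamma/2^j$. Cauchy–Schwarz on each block gives $\sum_{t<T}\sqrt{\Delta_t(s)}\le J\sqrt\Gamma$.

For $1\le T'\le T$ and any $s_0$, monotonicity, (1) and Lemma B.1 give
$$T'e_{T'-1}(s_0)\le\sum_{t<T'}e_t(s_0)\le H\max_s\sum_{t<T'}A_t(s,a^*(s))\le\frac Hc\big(B+2\Lambda H+3J\sqrt{\Lambda\Gamma}\big).$$
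Hence $\Gamma$ is at most the right side. An inequality $\Gamma\le x+y\sqrt\Gamma$ implies $\Gamma\le2x+y^2$. Since $\|e_T\|\le\Gamma/T$, the result follows. ∎

For a regular weight, $\Lambda_H:=\sup_{0<x\le H}\ell(x)/x$ is finite and polynomially bounded in $H$.

**Proof of Theorem 4.4.** Put $b=\ell(\varepsilon/2)>0$. By polynomial growth, there is an integer $R\ge2$ with
$$b/R+\sum_{i\ge1}R^{-i}|\ell(-i)|\le b/2.$$
There is also a positive integer $t_0=O(B+\Lambda_HH)$ such that
$$bT/2>B+2\Lambda_HH+3\sqrt{\Lambda_HHT}\qquad\text{for all }T\ge t_0.\tag{4}$$
Set $t_k=t_0R^k$ for $k\ge0$, $t_{-1}=0$, and $y_k=H-k\varepsilon/2$. Clearly $\|e_{t_j}\|\le y_j$ for $j=-1,0$.

Suppose this bound holds for all $j\le k$, and that $y_k\ge\varepsilon H$. We show that it holds for $k+1$. If not, $e_{t_{k+1}}(s)>y_{k+1}$ for some $s$. For $-1\le j\le k$ and $t_j\le t<t_{j+1}$, we then have
$$A_t(s,a^*(s))\ge e_t(s)-\gamma\|e_t\|\ge y_{k+1}-\gamma y_j\ge\varepsilon-(k+1-j)\varepsilon/2.$$
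This is $\varepsilon/2$ for $j=k$, and at least $-i$ for $j=k-i$. The interval with $j=k-i$ has at most $t_{k+1}R^{-i}$ rounds. Therefore
$$\sum_{t<t_{k+1}}\ell(A_t(s,a^*(s)))\ge b\,t_{k+1}/2.$$
Since $\sum_{t<T}\sqrt{\Delta_t(s)}\le\sqrt{HT}$, this contradicts Lemma B.1 and (4).

So $\|e_{t_k}\|\le\varepsilon H$ for some $k\le2H/\varepsilon+1$, and $t_k\le(1+B)e^{CH}$. ∎

### B.2 The lower bound

In this subsection $w$ is regular and not dominating. Constants never depend on $H$, and $o(1)$ refers to $H\to\infty$.

**Constants.** A weight is dominating exactly when
$$\sup_{u>0}\frac{-\ell(-u)}{u}\le\inf_{v>0}\frac{\ell(v)}v.$$
Hence there are $u,v>0$ with $v\ell(-u)+u\ell(v)<0$. Choose integers $0<k<m$ with $k/m$ slightly above $u/(u+v)$, and then a small $\zeta>0$. By continuity we can arrange that
$$d:=\frac{kv-(m-k)u}{m}>0,\qquad\mu:=-k\ell(v+\zeta)-(m-k)\ell(-u+\zeta)>0,\qquad\zeta<\min\{u,d/2\}.$$
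Define the positive constants
$$f_0=\min\{\ell(u),-\ell(-u)\},\quad G=v+5u,\quad M=\ell(2G)-\ell(-2G),\quad\nu=\min\Big\{f_0,\frac\mu{4m}\Big\}.$$
Finally, choose $\rho>1$ so close to $1$ that
$$(\rho^m-1)k\ell(v+\zeta)\le\mu/4,\qquad\rho^m-1\le2m(\rho-1),\qquad M(\rho^m-1)\le\nu/4.\tag{5}$$

**Building actions.** Adding a constant to all rewards changes neither advantages nor value gaps. We therefore use rewards in $[-1/2,1/2]$ and start with two absorbing states of values $\pm H/2$.

Given states $s_j$, numbers $\omega_j\ge0$ and $z\in\mathbb R$, we can create an action with
$$Q_t=z+\sum_j\omega_jV_t(s_j),\qquad\text{provided that }\sum_j\omega_j+\frac{2|z|}H\le\gamma.\tag{6}$$
The action pays zero, moves to $s_j$ with probability $\omega_j/\gamma$, and splits the remaining probability between the absorbing states. We add states in groups, and old states never lead to new ones. Adding a group therefore leaves the iterates at old states unchanged.

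Each non-absorbing state has the actions *go* and *quit*. Let $p$ be the probability of go, $\theta=\log\frac p{1-p}$, and $D=Q(\text{go})-Q(\text{quit})$. Then $\theta(0)=0$, $V=Q(\text{quit})+pD$, and
$$\theta(t+1)-\theta(t)=\ell((1-p)D)-\ell(-pD),\tag{7}$$
with $p$ and $D$ evaluated at round $t$. This increment is nondecreasing in $D$ and vanishes at $D=0$. Since $\max\{p,1-p\}\ge1/2$, it is at least $f_0$ if $D\ge2u$, and at most $-f_0$ if $D\le-2u$.

**Loops.** A *loop* is a group of states with a successor map $i\mapsto i'$ and action values
$$Q_t(i,\text{quit})=F_i(t),\qquad Q_t(i,\text{go})=r_i(t)+\gamma'V_t(i').$$
Here $\gamma'\in(0,1)$, and $F_i,r_i$ are determined by older states. Define the net gain $g_i=r_i+\gamma'F_{i'}-F_i$. At every round,
$$D_i=g_i+\gamma'p_{i'}D_{i'}=g_i+\gamma'p_{i'}g_{i'}+\gamma'^2p_{i'}p_{i''}g_{i''}+\cdots.\tag{8}$$

**Lemma B.2.** The following hold at any round in a loop.

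1. If all $g_i\le-2u$, then every $\theta_i$ falls by at least $f_0$.
2. If all $|g_i|\le K$ and all $p_i\le\bar p\le1/2$, then $|D_i|\le2K$ and $|D_i-g_i|\le2K\bar p$.
3. If all $g_i\ge g>0$ and $1-\gamma'\le g/(4u)$, then $\min_i\theta_i$ rises by at least $\kappa(g):=\min\{1,f_0,\ell(g/6)\}>0$.

*Proof.* Parts 1 and 2 follow directly from (7) and (8).

For part 3, let $p=\min_ip_i$. By (8),
$$D_i\ge\frac g{1-\gamma'p}\ge\frac g{(1-p)+(1-\gamma')},$$
so no $\theta_i$ falls. If $1-p\le1-\gamma'$, then all $D_i\ge2u$, and all $\theta_i$ rise by at least $f_0$. Otherwise, consider any $i$ with $\theta_i\le\min_j\theta_j+1$. It has $1-p_i\ge(1-p)/e$, so $(1-p_i)D_i\ge g/6$. By (7), $\theta_i$ rises by at least $\ell(g/6)$. ∎

We use two kinds of states. Recall that every $V_t(s)$ is nondecreasing in $t$, and write $V_\infty(s)$ for its limit.

**Definition B.3.** Let $\alpha\in(0,1]$, and let $R,T,\tau$ be positive integers.

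- A state $s$ is an *$(\alpha,R)$-delay of length $T$* if $V_\infty(s)-V_t(s)$ is at least $\alpha H$ for $t\le T$, and at most $R$ for $t\ge RT$.
- A state $s$ is a *$C$-clock for $\tau$* if, for some $Y\ge H/C$, its *signal* $E(t)=V_t(s)/Y$ satisfies $|E(t)|\le C/H$ for $t\le\tau$, and $|E(t)-1|\le C/H$ for $t\ge\tau+C\log H$.

**Lemma B.4 (Seed).** For large $H$ there is a chain of $\lfloor\sqrt H\rfloor$ states whose last state $s$ has one of two properties. Either $V^*(s)-V_t(s)\ge H/5$ for all $t$, or $s$ is a $(1/5,2)$-delay of some length $T_0\ge H^{1/3}$.

*Proof.* Let $L=\lfloor\sqrt H\rfloor$, and let state $0$ be the absorbing state of value $H/2$. At state $i\in\{1,\dots,L\}$, quit has value $0$, while go pays $-1/2$ and leads to $i-1$. Thus $D_i=\gamma V(i-1)-1/2$ and $V(i)=p_iD_i$. Always going from $L$ has value $H/2-O(\sqrt H)$.

Let $t_1$ be the first round with $V_t(L)\ge H/4$. If there is none, the first alternative holds.

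Put $J=\lceil\log_2H\rceil$. We claim that $p_i(t)\le1/2$ for $i>tJ$. This is true at $t=0$. If it holds at $t$, the positive part of $V_t(i)$ at least halves with each step beyond $tJ$. So $V_t(i)\le1/2$ for $i\ge(t+1)J$. For $i>(t+1)J$, it follows that $D_i(t)\le0$, hence $V_t(i)\le0$ and $p_i(t+1)\le1/2$. This proves the claim and shows that $t_1\ge L/J-1$.

For $t\ge t_1$, descending the chain from $L$ gives $V_t(i-1)\ge D_i(t)\ge V_t(i)\ge H/4$. Since $D_i\le H/2$, all $p_i(t_1)\ge1/2$. Since $H/4\ge2u$, we get $\theta_i(t)\ge f_0(t-t_1)$.

After $O(\log H)$ further rounds, all $1-p_i\le H^{-2}$. Then $V_t(L)$ is within $L/H\le1$ of the value of always going. The second alternative holds with $T_0=t_1-1$. ∎

**Lemma B.5 (Delays give clocks).** For all $\alpha,R$ there is an integer $R_1$ such that, for every $R_2\ge R_1$, there is a constant $C$ with the following property for large $H$. Given an $(\alpha,R)$-delay of length $T$ and an integer $\tau\in[R_1T,R_2T]$, one can add a single state that is a $C$-clock for $\tau$.

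*Proof.* Let $s$ be the delay, $K=(2u+1)/\alpha$, and $\gamma'=1-(2K+3)/H$. Add a one-state loop with $F=0$ and
$$g(t)=r(t)=y-\frac KH\big(V_\infty(s)-V_t(s)\big),$$
where $y\in[0,1]$ will be chosen below. The constant term has size at most $1+K/2$, so (6) applies. The function $g$ is nondecreasing and satisfies
$$-K\le g\le y,\qquad g(t)\le-2u\ \ (t\le T),\qquad g(t)\ge y-KR/H\ \ (t\ge RT).$$
By (8), $D=g/(1-\gamma'p)$. Hence $\theta$ is first nonincreasing and then nondecreasing.

First take $y=1$. Whenever $g<0$ we have $p\le1/2$ and $|D|\le2K$. So every increment of $\theta$ is at least $-M'$, where $M'=\ell(2K)-\ell(-2K)$. From round $RT$ on, each increment is at least $\kappa(1/2)$. Choosing $R_1>R+M'R/\kappa(1/2)$ ensures $\theta(\tau)>0$.

Next take $y=y_0$, where $y_0\in(0,1)$ satisfies $\ell(2y_0)-\ell(-2y_0)<f_0/R_2$. We have $\theta(T)\le-f_0T$. As long as $\theta\le0$, we have $D\le2y_0$, so each increment is below $f_0/R_2$. Hence $\theta(\tau)<0$.

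Since $\theta(\tau)$ is continuous in $y$, some $y\in[y_0,1]$ gives $\theta(\tau)=0$. Fix this $y$ and put $Y=y/(1-\gamma')\ge y_0H/(2K+3)$.

For $t\le\tau$, the shape of $\theta$ gives $\theta(t)\le0$, so $|V_t|=|pD|\le K$. From round $\tau$ on, $\theta$ rises by at least $\kappa(y_0/2)$ per round. Thus $1-p\le H^{-2}$ after $O(\log H)$ more rounds, and then
$$|Y-V_t|=\frac{y-g}{1-\gamma'}+\frac{g(1-p)}{(1-\gamma')(1-\gamma'p)}\le KR+1.$$
Dividing by $Y$ completes the proof. ∎

**Lemma B.6 (Pump: clocks give delays).** For every $C_0$ there are $\alpha,R$ such that, for every $C\ge C_0$, there is $\varepsilon_1>0$ with the following property for large $H$. Let $\tau_0\ge H^{1/3}$ be an integer, $\tau_j=\lceil\tau_0\rho^j\rceil$, and $1\le n\le\varepsilon_1H$. Given a $C_0$-clock for $\tau_0$ and $C$-clocks for $\tau_1,\dots,\tau_n$, one can add $m$ states, each of which is an $(\alpha,R)$-delay of length $\tau_n$.

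It is essential that $\alpha$ and $R$ do not depend on $C$.

*Proof.* **Step 1: construction.** Let $E_0,\dots,E_n$ be the signals, and put $\sigma=u+v$. Define staircases
$$h_i(j)=\sigma\Big\lfloor\frac{i+j}m\Big\rfloor-\frac{\sigma i}m\quad(0\le j<n),\qquad h_i(n)=\frac{\sigma n}m.$$
They are $m$-periodic in $i$, and their increments in $j$ lie in $[0,2\sigma]$. Let $i'=i+k\bmod m$. Since $d=\sigma k/m-u$,
$$\xi_i(j):=d+h_{i'}(j)-h_i(j)=\begin{cases}v&\text{if }j<n\text{ and }(i+j)\bmod m\ge m-k,\\-u&\text{if }j<n\text{ and }(i+j)\bmod m<m-k,\\d&\text{if }j=n.\end{cases}\tag{9}$$

Add a loop on $\{0,\dots,m-1\}$ with $\gamma'=1-K_0/H$, where $K_0=1+GC_0+2G$, and with
$$F_i(t)=h_i(0)+\sum_{j=1}^n\big(h_i(j)-h_i(j-1)\big)E_j(t),\qquad r_i(t)=d-(v+3u)\big(1-E_0(t)\big).$$
The go actions satisfy (6) by the choice of $K_0$. The quit actions have a bounded constant term and total weight at most $2\sigma nC/H$. They satisfy (6) when $\varepsilon_1$ is small.

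**Step 2: the net gains.** Let $W=\lceil C\log H\rceil$. Uniformly in $j$,
$$\tau_{j+1}-\tau_j=(1+o(1))(\rho-1)\tau_0\rho^j,\qquad W=o(\tau_{j+1}-\tau_j).\tag{10}$$
By monotonicity, $E_j$ is within $C/H$ of a $[0,1]$-valued function that is $0$ up to $\tau_j$ and $1$ from $\tau_j+W$ on. Replace every signal by this function, and replace $\gamma'$ by $1$. This changes $g_i$ by $O(n/H)$, which is at most $\zeta$ when $\varepsilon_1$ is small.

The transition windows are disjoint. Inside the window of $E_j$ with $j\ge1$, the modified gain lies between $\xi_i(j-1)$ and $\xi_i(j)$. Before round $\tau_0+W$, it lies between $\xi_i(0)-v-3u$ and $\xi_i(0)$. Hence $|g_i(t)|\le G$ for all $t$, and
$$\begin{aligned}g_i(t)&\le-2u&&\text{for }t\le\tau_0,\\g_i(t)&\le\xi_i(j)+\zeta&&\text{for }\tau_j+W\le t\le\tau_{j+1},\ 0\le j<n,\\g_i(t)&\ge d/2&&\text{for }t\ge\tau_n+W.\end{aligned}\tag{11}$$

**Step 3: the loop stays unused.** We prove by induction over the multiples $j\le n$ of $m$ that
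$$\theta_i(\tau_j)\le-\nu\tau_0\rho^j\qquad\text{for all }i.\tag{12}$$
For $j=0$, this follows from (11) and Lemma B.2(1).

Assume (12) at $j$. While all $\theta_i\le0$, Lemma B.2(2) bounds each increment by $M$ in absolute value. Also $\tau_{j+m}-\tau_j\le(\rho^m-1)\tau_0\rho^j+1$. The third inequality in (5) therefore gives
$$\theta_i(t)\le-\nu\tau_0\rho^j/2\qquad\text{for all }i\text{ and }\tau_j\le t\le\tau_{j+m}.\tag{13}$$
This holds whether or not $j+m\le n$.

On this interval all $p_i=o(1)$, uniformly in $j$. By (7), Lemma B.2(2) and the uniform continuity of $\ell$ on $[-2G,2G]$, each increment of $\theta_i$ equals $\ell(g_i(t))+o(1)$.

Now suppose $j+m\le n$. By (9), exactly $k$ of $\xi_i(j),\dots,\xi_i(j+m-1)$ equal $v$, and the others equal $-u$. Note that $\ell(-u+\zeta)<0$. Using (10), (11) and then (5),
$$\begin{aligned}\theta_i(\tau_{j+m})-\theta_i(\tau_j)&\le(\rho-1)\tau_0\rho^j\big[\rho^mk\ell(v+\zeta)+(m-k)\ell(-u+\zeta)+o(1)\big]\\&\le-\frac\mu2(\rho-1)\tau_0\rho^j\\&\le-\nu\tau_0(\rho^{j+m}-\rho^j).\end{aligned}$$
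This proves (12) at $j+m$.

The intervals in (13) cover $[\tau_0,\tau_{n+1}]$. So all $\theta_i(t)\le0$ for $t\le\tau_n+W$. Consequently
$$\theta_i(\tau_n+W)\ge-2M\tau_n,\qquad V_t(i)\le F_i(t)+G\le\sigma n+O(1)\quad(t\le\tau_n).\tag{14}$$

**Step 4: the loop is adopted.** From round $\tau_n+W$ on, (11) and Lemma B.2(3) show that $\min_i\theta_i$ rises by at least $\kappa(d/2)$ per round. Choose an integer $R\ge2+(2M+1)/\kappa(d/2)$. For $t\ge R\tau_n$, (14) gives $\theta_i(t)\ge\tau_n\ge2\log H$.

We have $V_t(i)=Q_t(i,\text{go})-(1-p_i)D_i$ and $|D_i|\le H$. Therefore
$$|V_t(i)-d-\gamma'V_t(i')|\le\frac{GC_0+1}H\le1-\gamma'.$$
It follows that $|V_t(i)-dH/K_0|\le1$ for all $i$ and $t\ge R\tau_n$. In particular, $V_\infty(i)-V_t(i)\le2\le R$ at these rounds.

Put $\alpha=d/(2K_0)$ and require $\varepsilon_1\le\alpha/(2\sigma)$. Then (14) gives $V_\infty(i)-V_t(i)\ge\alpha H$ for $t\le\tau_n$. Both $\alpha$ and $R$ depend only on $w$ and $C_0$. ∎

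**Proof of Theorem 4.3.** Build the seed of Lemma B.4. Its first alternative already proves the theorem, so assume it is a $(1/5,2)$-delay of length $T_0\ge H^{1/3}$. We fix the constants in the following order.

1. Let $R_1$ be given by Lemma B.5 for the seed. Put $\tau_0=R_1T_0$ and $\tau_j=\lceil\tau_0\rho^j\rceil$. Taking $R_2=R_1$ yields a $C_0$-clock for $\tau_0$.
2. Let $(\alpha,R)$ be given by Lemma B.6 for $C_0$, and let $R_1'$ be given by Lemma B.5 for $(\alpha,R)$. Choose an integer $b\ge1$ with $\rho^b\ge2R_1'$. Then $R_1'\le\tau_{n+b}/\tau_n\le2\rho^b$ for all $n$.
3. Let $C\ge C_0$ be large enough for two uses of Lemma B.5: the seed with $R_2=2R_1\rho^b$, and $(\alpha,R)$-delays with $R_2=2\rho^b$.
4. Let $\varepsilon_1$ be given by Lemma B.6 for this $C$, and put $N=\lfloor\varepsilon_1H\rfloor$.

From the seed, build $C$-clocks for $\tau_1,\dots,\tau_b$. Then proceed through $n=1,\dots,N$. At stage $n$, the clocks for $\tau_0,\dots,\tau_n$ exist. Lemma B.6 gives an $(\alpha,R)$-delay of length $\tau_n$, and Lemma B.5 turns it into a $C$-clock for $\tau_{n+b}$.

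The MDP has $O(\sqrt H)+N(m+1)=O(H)$ states. Let $s_0$ be the last delay. Since $V^*\ge V_\infty$, we have $V^*(s_0)-V_t(s_0)\ge\alpha H$ for all $t\le\tau_N$. Finally, $\tau_N\ge\rho^N\ge e^{cH}$ for a constant $c>0$ and all large $H$. ∎

### B.3 The dichotomy and its consequences

**Proof of Theorem 4.1.** Part 2 combines Theorems 4.3 and 4.4.

For part 1, apply Theorem 4.2 with $\Lambda=\Lambda_H$. If $w$ is dominating with some $c>0$, use that $c$. If it is dominating with $c=0$, then $\ell$ vanishes on $(-\infty,0]$. Regularity gives $c_1:=\inf_{0<x\le1}\ell(x)/x>0$, and monotonicity gives $\ell(x)\ge c_1x/H$ on $[-H,H]$. In both cases $1/c$ and $\Lambda$ are polynomially bounded in $H$. ∎

**Proof of Corollary 4.5.** A convex $\ell$ lies above the line through the origin whose slope is its right derivative there. If $\ell$ is concave and $\ell(x)\ge cx$, then $\ell(x)-cx$ is concave and nonnegative on $\mathbb R$. It is therefore constant, and hence zero. If $w$ is bounded, only $c=0$ is possible, and a nondecreasing $w\ge1$ equals $1$ on $(-\infty,0]$.

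For the weight clipped to $[1,U]$, we have $Z_t\in[1,U]$, which gives the trust region. The rate follows from Theorem 4.2 with $\Lambda=1/\lambda$ and $c=\min\{1/\lambda,(\log U)/H\}$. ∎

**Proof of Corollary 4.6.** Take the MDP of Theorem 4.3 with horizon $H/\lambda$ and discount $\bar\gamma=1-\lambda/H\le\gamma$. Give it discount $\gamma$ and modify each action of reward $r$ as follows. With probability $\bar\gamma/\gamma$, it moves as before. Otherwise it moves to an absorbing state that pays $r$ forever.

The new action value is
$$r+(\gamma-\bar\gamma)Hr+\bar\gamma\,\mathbb EV(s')=\lambda r+\bar\gamma\,\mathbb EV(s').$$
So all values and advantages at the original states are multiplied by $\lambda$. The weight $w(\cdot/\lambda)$ reproduces the original iterates, and the gap is at least $\lambda\cdot\alpha H/\lambda=\alpha H$. ∎

**Proof of Proposition 5.1.** State $0$ is absorbing with reward $1$. At state $i\in\{1,\dots,40\}$, go pays $1$ and leads to $i-1$. Quit earns the constant reward $1-b_i/100$ forever, where
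$$b_0=100,\qquad b_i=0.99\,b_{i-1}-0.93=193\cdot0.99^i-93.$$
Then $b_{40}>36.1$ and $V^*(i)=100$. Put $x_i=V(i)-(100-b_i)$. We have $x_0=100$, and for $i\ge1$,
$$x_i=p_iD_i,\qquad D_i=0.99\,x_{i-1}-0.93\le100.$$

Let $T_i$ be the first round with $x_i>0.03$. Before $T_{i-1}$ we have $D_i\le-0.9$, so $T_i\ge T_{i-1}$. We may assume that all $T_i$ are finite, since otherwise $T_{40}=\infty$. At round $0$, the positive part of $x_i$ at least halves along the chain. Thus $x_7\le100/128$ and $x_8<0$, so $T_8\ge1$.

Let $i\ge9$. Before round $T_{i-1}$ we have $p_i\le1/2$, and the increment (7) is at most
$$-9(1-p_i)-\min\{9p_i,\log100\}=-9.$$
Before round $T_i$ we have $p_iD_i\le0.03$, so the increment is at most $\log100+0.3<4.91$. At round $T_i$ we have $p_i>0.0003$, so $\theta_i>-8.12$. Therefore
$$4.91\,(T_i-T_{i-1})\ge9T_{i-1}-8.12.$$
This gives $T_9\ge2$ and $T_i-1\ge2.8\,(T_{i-1}-1)$. Hence $T_{40}>2.8^{31}>10^{13}$. For $t<T_{40}$, we have $V_t(40)\le100-b_{40}+0.03<64$. ∎
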